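# A Short Proof of Adam's $\mathcal O(\varepsilon^{-4})$ Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fu, Zhang, Zheng and Chen [1] gave a convergence bound for Adam under $L$-smoothness and coordinate-wise affine noise variance, valid over a wide range of hyperparameters. A second argument removed a logarithm and gave the complexity $\mathcal O(\varepsilon^{-4})$. We obtain both results from one inequality with a short, self-contained proof. The proof treats Adam as a heavy-ball method with a predictable step size and a biased gradient, so that only one error term has to be estimated. It uses no extrapolated iterates, no split into large and small gradients, and no stopping times. Our bound covers the whole hyperparameter range of [1], and it is never larger than the general bound there once two slips in the printed constants are corrected.

## 1 Introduction

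Stochastic first-order methods are usually compared by the number of queries they need to reach gradient norm $\varepsilon$. For smooth objectives and noise of bounded variance, order $\varepsilon^{-4}$ is necessary [2]. SGD attains this order, and the proof takes a few lines [3].

Adam [4] is harder to analyze. Its direction contains old gradients, and its denominator is correlated with its numerator and can be arbitrarily small or large. Wang et al. [1] showed that it nevertheless attains the order $\varepsilon^{-4}$. They apply the descent lemma to an extrapolated sequence, estimate four first-order error terms separately, and control the denominator through a case distinction and a truncated copy of the second-moment sequence. They then redo the last stage by another method to remove a logarithm. This raises a question:

*How much of this machinery does the theorem need?*

We show that four short lemmas suffice. Our contributions are the following.

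- We prove one bound for general hyperparameters (Theorem 1). The complete proof is in Appendices A and B and uses only the descent lemma and elementary inequalities.
- We check that this bound implies Theorem 1 of [1], including its numerical constants after two corrections (Proposition 1).
- We obtain the $\mathcal O(\varepsilon^{-4})$ complexity, which is Theorem 2 of [1], by substitution alone (Theorem 2).

**Organization of this paper.** Section 2 fixes the setting and Section 3 reviews earlier proofs. Section 4 states the general bound and outlines its proof. Section 5 derives the complexity, and Section 6 lists limitations.

## 2 Preliminary

We study the same algorithm as [1], with no bias correction and no constant added to the denominator. As in the proofs of [1], the initial momentum is zero.

> **Algorithm 1 (Adam).** Input: $\eta>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\boldsymbol w_1\in\mathbb R^d$, $\boldsymbol\nu_0\in(0,\infty)^d$, $\boldsymbol m_0=0$.
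> For $t=1,\dots,T$, query a stochastic gradient $\boldsymbol g_t$ at $\boldsymbol w_t$ and set, coordinate-wise,
> $$\boldsymbol\nu_t=\beta_2\boldsymbol\nu_{t-1}+(1-\beta_2)\boldsymbol g_t^2,\qquad \boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad \boldsymbol w_{t+1}=\boldsymbol w_t-\eta\frac{\boldsymbol m_t}{\sqrt{\boldsymbol\nu_t}}.$$
> Output $\boldsymbol w_r$, where $r$ is independent and uniform on $\{1,\dots,T\}$.

**Notations.** Let $\boldsymbol G_t=\nabla f(\boldsymbol w_t)$, and let $\mathbb E_t$ denote expectation given $\boldsymbol g_1,\dots,\boldsymbol g_{t-1}$. A quantity with index $t$ is *predictable* if these gradients determine it. A non-bold letter such as $g_t$ stands for the coordinate $g_{t,i}$, and $\sum_{t,i}$ runs over $1\le t\le T$ and $1\le i\le d$.

**Objective function.**

**Assumption 1.** The function $f:\mathbb R^d\to[0,\infty)$ has an $L$-Lipschitz gradient, where $L>0$. We write $\Delta=f(\boldsymbol w_1)$.

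**Stochastic oracle.**

**Assumption 2.** In every coordinate, $\mathbb E_tg_t=G_t$ and $\mathbb E_tg_t^2\le\sigma_0^2+\sigma_1^2G_t^2$.

This is the more general of the two noise models in [1]. Variance at most $\sigma^2$ implies it with $(\sigma_0,\sigma_1)=(\sigma,1)$. We exclude the trivial case $\sigma_0=\sigma_1=0$, in which every $\boldsymbol G_t$ vanishes.

**Hyperparameters.** We assume $\beta_1<\sqrt{\beta_2}$ and abbreviate
$$\delta=1-\beta_2,\qquad \rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad \gamma=\frac{(1-\beta_1)\eta}{1-\rho},\qquad \kappa=\frac{\sigma_1^2}{1-\rho}.$$

## 3 Related works: other proofs do not cover the full theorem

We know of no proof of the general theorem of [1] other than the original. The nearby results fall into two groups.

The first group changes the assumptions or the algorithm. Défossez et al. [5] give a simple proof for bounded stochastic gradients. Hong and Lin [6] require the affine noise bound almost surely. Zhang, Zhou and Zou [7] allow generalized smoothness, but they use the denominator $\sqrt{\nu_t+\zeta}$, and their bounds contain negative powers of $\zeta$. The sign-descent analysis of Peng et al. [8] relies on further conditions on the trajectory.

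The second group ties the hyperparameters to the horizon. Li, Dong and Lin treat RMSProp [9] and AdamW [10] in this way under bounded variance. Jin and coauthors [11, 12] bound the squared gradient norm, a stronger criterion, using extrapolated iterates and stopping times. They take $\beta_2=1-1/T$, which keeps $\nu_t\ge\nu_0/4$ throughout the run. No such lower bound holds for general $\beta_2$.

**Ideas that we reuse.** Predictable surrogate denominators come from [13, 5], and the logarithmic sum in Lemma 1 is standard [5]. The ratio $\rho$ and a floor of order $\sigma_0\sqrt\delta$ in the surrogate come from [1]. The index shift in Lemma 3 is the telescoping idea of Wang, Zhang, Ma and Chen [14], which [1] also uses. Keeping the same floor under both square roots follows [7], although our floor appears only in the analysis. Lemma 4 adapts the concavity argument of [9] to affine variance. Bounding a gradient bias through its square is standard for SGD [15].

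Our own contribution is the reduction to a single residual, the choice of floor, and the use of one denominator estimate for both theorems.

## 4 Convergence analysis of Adam under Assumptions 1 and 2

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\beta_1<\sqrt{\beta_2}$, and suppose that*
$$\kappa\delta\le\tfrac18. \tag{1}$$
*Define*
$$K=\frac{16\sigma_0\sqrt\delta+(2+64\kappa)L\gamma}{(1-\rho)^2},\qquad N_i=\sqrt{\nu_{0,i}+(1-\beta_2^{T+1})\sigma_0^2}+2\sigma_1^2K,$$
$$Q=\frac{16\Delta}{\gamma}+\frac{2K}{\delta}\sum_{i=1}^d\ln\frac{N_i^2}{\beta_2^{T+1}\nu_{0,i}}.$$
*Then, for every $\eta>0$ and $T\ge1$,*
$$\mathbb E\sum_{t=1}^T\|\nabla f(\boldsymbol w_t)\|_1\le\sqrt{Q\Big(T\sum_{i=1}^dN_i+\sigma_1^2Q\Big)}. \tag{2}$$

The same bound follows for the Euclidean norm $\|\cdot\|\le\|\cdot\|_1$.

### 4.1 Discussion on Theorem 1

**Required conditions.** Condition (1) reads $\beta_1\le\sqrt{\beta_2}-8\sigma_1^2\delta\sqrt{\beta_2}$. It is implied by the condition $\beta_1\le\sqrt{\beta_2}-8\sigma_1^2\delta\beta_2^{-2}$ of [1]. At the endpoint $\sigma_1=0$, $\beta_1=\sqrt{\beta_2}$, the bound of [1] is infinite, so excluding this endpoint loses nothing.

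**Comparison with the bound of [1].** In our notation, Theorem 1 of [1] states that
$$\mathbb E\sum_{t=1}^T\|\nabla f(\boldsymbol w_t)\|\le\sqrt{M\,F(M)},\qquad M=2(T+1)S+\frac{12\sigma_1^2}{\sqrt{\beta_2}}F(c_2y). \tag{3}$$
Here $S=\sum_i\sqrt{\nu_{0,i}+\sigma_0^2}$, $y=d\sigma_1^2C_1/\sqrt{\beta_2}$, and
$$F(x)=\frac{8\Delta}\gamma+\frac{32}{\beta_2(1-\rho)^2}\sum_i\frac{G_{1,i}^2}{\sqrt{\beta_2\nu_{0,i}+\delta\sigma_0^2}}+2C_1\sum_i\Big(\ln\frac{x}{\sqrt{\beta_2\nu_{0,i}}}-T\ln\beta_2\Big),$$
$$C_1=\frac{32L\eta(1+\rho)^3}{\delta(1-\rho)^3}+\frac{c_1\sigma_0(1-\beta_1)}{\sqrt\delta(1-\rho)^3}+\frac{64(1+\sigma_1^2)\sigma_1^2L^2\eta^2d}{\beta_2^2(1-\rho)^4\sigma_0\delta^{3/2}}.$$
The second term of $M$ is read as zero when $\sigma_1=0$.

The printed constants are $c_1=16\rho^2$ and $c_2=1$, and both need correction. With the first, (3) is false at $\beta_1=0$. With the second, $M$ can be negative. Appendix D.2 gives examples. We take $c_1=32$, the coefficient that [1] itself uses in its Theorem 2, and $c_2=9$.

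**Proposition 1.** *Under the hypotheses of Theorem 1, with $\sigma_0>0$, $c_1=32$ and $c_2=9$, the right side of (2) is at most $\sqrt{MF(M)}$.*

**Dependence on $\beta_2$, $\eta$ and $T$.** Since $0\le\rho-\beta_1\le\delta$, we have $\eta\le\gamma\le\eta/(1-\rho)$ and $\sigma_1^2\gamma\le(\sigma_1^2+\kappa\delta)\eta$. By (1),
$$K\le\frac{16\sigma_0\sqrt\delta}{(1-\rho)^2}+\frac{(10+64\sigma_1^2)L\eta}{(1-\rho)^3}. \tag{4}$$
Fix $\rho$, the initialization and the problem parameters, and let $\eta,\delta\le\frac12$. The expected average gradient norm is then $\mathcal O(\sqrt{Q/T}+Q/T)$, where
$$\frac QT=\mathcal O\Big(\frac1{\eta T}+(\sqrt\delta+\eta)\Big(1+\frac1{\delta T}\Big)\Big).$$
Unlike (3), our bound has no factor $\ln T$, and it stays finite at $\sigma_0=0$.

### 4.2 Proof sketch of Theorem 1

**Challenge I: Handle the momentum.** Let $\boldsymbol p_t=\boldsymbol m_t/((1-\beta_1)\sqrt{\boldsymbol\nu_t})$, so that $\boldsymbol p_0=0$. Algorithm 1 gives
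$$\boldsymbol w_{t+1}=\boldsymbol w_t-(1-\rho)\gamma\,\boldsymbol p_t,\qquad g_t=\sqrt{\nu_t}\,p_t-\rho\sqrt{\beta_2\nu_{t-1}}\,p_{t-1}. \tag{5}$$
The iterate moves along $p_t$, whereas the fresh gradient is roughly proportional to $p_t-\rho p_{t-1}$.

**Solution to Challenge I.** We apply the descent lemma to each step once forwards and once backwards. This bounds $\sum_t\langle\boldsymbol G_t,\boldsymbol p_t-\rho\boldsymbol p_{t-1}\rangle$ on every sample path (Lemma 2), and it replaces the extrapolated sequence of [1].

**Challenge II: Handle the random denominator.** The first square root in (5) depends on $g_t$, and both can be close to zero.

**Solution to Challenge II.** We replace both roots by one predictable quantity $s_t$ and collect the difference in one residual $e_t$:
$$\tau=\sqrt{\tfrac14\delta\sigma_0^2+(2\kappa L\gamma)^2},\qquad s_t=\sqrt{\beta_2\nu_{t-1}+\tau^2},\qquad e_t=g_t-s_t(p_t-\rho p_{t-1}). \tag{6}$$
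Then $p_t=\rho p_{t-1}+(g_t-e_t)/s_t$ is a heavy-ball recursion with a biased gradient. Put
$$R_i=\sum_{t=1}^T\mathbb E\frac{G_{t,i}^2}{s_{t,i}},\qquad R=\sum_{i=1}^dR_i,\qquad U=\sum_{t=1}^T\mathbb E\|\boldsymbol p_t\|^2. \tag{7}$$
To bound $R$, it suffices to estimate the squared bias $(\mathbb E_te_t)^2$ (Lemma 3). That estimate produces the terms $\kappa\|\boldsymbol G_1\|^2/\tau$ and $\kappa^2L^2\gamma^2U/\tau$, whose analogues are carried through the whole proof in [1]. Because $\tau\ge2\kappa L\gamma$, they merge into the terms $\Delta/\gamma$ and $\tau U$, which are already present.

**Challenge III: Pass from $R$ to the gradient norm.** We need an upper bound on the weights $s_t$. We also need one on $\ln\nu_T$, which enters through $U$ (Lemma 1).

**Solution to Challenge III.** Concavity bounds each $\mathbb Es_n$ separately, with no case distinction (Lemma 4). The sum over $n$ controls the weights, and the single index $n=T+1$ controls the logarithm. In [1] the logarithm is bounded through the whole sum, which causes the factor $\ln T$ and makes a second proof necessary.

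## 5 The optimal-order upper bound on the iteration complexity of Adam

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix $a,b>0$ and $0\le c<1$, and set $\eta=a/\sqrt T$, $\beta_2=1-b/T$ and $\beta_1=c\sqrt{\beta_2}$. If $T\ge b\max\{2,\,8\sigma_1^2/(1-c)\}$, then*
$$\mathbb E\|\nabla f(\boldsymbol w_r)\|_1\le\frac{\sqrt{H\sum_i\bar N_i}}{T^{1/4}}+\frac{\sigma_1H}{\sqrt T},$$
*where*
$$D=\frac{16\sigma_0}{\sqrt b(1-c)^2}+\frac{(10+64\sigma_1^2)La}{b(1-c)^3},\qquad \bar N_i=\sqrt{\nu_{0,i}+2b\sigma_0^2}+\frac{2\sigma_1^2bD}{\sqrt T},$$
$$H=\frac{16\Delta}a+2D\sum_{i=1}^d\Big(4b+\ln\frac{\bar N_i^2}{\nu_{0,i}}\Big).$$
*In particular, $T=\mathcal O(\varepsilon^{-4})$ iterations give $\mathbb E\|\nabla f(\boldsymbol w_r)\|\le\varepsilon$.*

**Comparison with [1].** The hyperparameters and the rate are those of Theorem 2 of [1], whose proof likewise takes $T$ large enough for the condition on $\beta_1$ to hold. Here the result is a special case of Theorem 1 (Appendix C).

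## 6 Limitations

**Dependence on the dimension.** As in [1], the constants grow with $d$. Agreement with the lower bound of [2] therefore refers only to the exponent of $\varepsilon$.

**Momentum and stronger criteria.** The bound shows no benefit from taking $\beta_1>0$. It also controls only the first moment of the gradient norm, so it does not recover the second-moment and high-probability results of [11, 12].

## A Auxiliary lemmas

We use the notation of (5)–(7). Both lemmas in this section hold on every sample path.

**Lemma 1.** *In each coordinate,*
$$\delta p_t^2\le\frac1{1-\rho}\qquad\text{and}\qquad\sum_{t=1}^Tp_t^2\le\frac1{\delta(1-\rho)^2}\ln\frac{\nu_T}{\beta_2^T\nu_0}.$$

*Proof.* By (5) and convexity of the square, $\nu_tp_t^2\le\rho\beta_2\nu_{t-1}p_{t-1}^2+g_t^2/(1-\rho)$. With $x_t=\delta g_t^2/\nu_t=1-\beta_2\nu_{t-1}/\nu_t\in[0,1)$ and $z_t=\delta(1-\rho)p_t^2$, this reads
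$$z_t\le\rho(1-x_t)z_{t-1}+x_t,\qquad z_0=0.$$
Induction gives $z_t\le1$. Summing gives
$$(1-\rho)\sum_tz_t\le\sum_tx_t\le-\sum_t\ln(1-x_t)=\ln\frac{\nu_T}{\beta_2^T\nu_0}.\qquad\blacksquare$$

**Lemma 2.** *We have $\|\boldsymbol G_1\|^2\le2L\Delta$ and*
$$\sum_{t=1}^T\langle\boldsymbol G_t,\boldsymbol p_t-\rho\boldsymbol p_{t-1}\rangle\le\frac\Delta\gamma+\frac{L\gamma}2\sum_{t=1}^T\|\boldsymbol p_t\|^2.$$

*Proof.* We use the descent lemma, $f(\boldsymbol v)\le f(\boldsymbol w)+\langle\nabla f(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac L2\|\boldsymbol v-\boldsymbol w\|^2$. The first claim follows from $f(\boldsymbol w_1-\boldsymbol G_1/L)\ge0$.

Write $f_t=f(\boldsymbol w_t)$ and $h=(1-\rho)\gamma$. Going from $\boldsymbol w_t$ to $\boldsymbol w_{t+1}$ and back gives
$$\langle\boldsymbol G_t,\boldsymbol p_t\rangle\le\frac{f_t-f_{t+1}}h+\frac{Lh}2\|\boldsymbol p_t\|^2,\qquad-\langle\boldsymbol G_{t+1},\boldsymbol p_t\rangle\le\frac{f_{t+1}-f_t}h+\frac{Lh}2\|\boldsymbol p_t\|^2.$$
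Add $\rho$ times the second inequality to the first. Since $(1+\rho)h\le\gamma$,
$$\langle\boldsymbol G_t-\rho\boldsymbol G_{t+1},\boldsymbol p_t\rangle\le\frac{f_t-f_{t+1}}\gamma+\frac{L\gamma}2\|\boldsymbol p_t\|^2.$$
Sum over $t<T$ and add $\langle\boldsymbol G_T,\boldsymbol p_T\rangle\le f_T/\gamma+\frac{L\gamma}2\|\boldsymbol p_T\|^2$, which follows from $f(\boldsymbol w_T-\gamma\boldsymbol p_T)\ge0$. $\blacksquare$

## B Proof of Theorem 1

By Lemma 1, the vectors $\boldsymbol p_t$, $\boldsymbol w_t$ and $\boldsymbol G_t$ are bounded by deterministic constants for $t\le T$. Hence $\boldsymbol g_t$ is square integrable. Since also $s_t\ge\tau>0$, all expectations below are finite.

### B.1 The bias and the denominator

**Lemma 3.** *Under the hypotheses of Theorem 1,*
$$\sum_{t,i}\mathbb E\frac{(\mathbb E_te_t)^2}{s_t}\le\frac R2+\frac{2\Delta}\gamma+16\tau U.$$

*Proof.* Let $\hat s_t=\sqrt{\nu_t+\tau^2}=\sqrt{s_t^2+\delta g_t^2}$. By (5) and (6),
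$$e_t=(\sqrt{\nu_t}-s_t)\,p_t+\rho\big(s_t-\sqrt{\beta_2\nu_{t-1}}\big)p_{t-1}.$$
The first bracket lies in $[-\tau,\hat s_t-s_t]$ and the second in $[0,\tau]$. Therefore
$$|e_t|\le\tau|p_t|+\tau|p_{t-1}|+(\hat s_t-s_t)|p_t|.$$
From $\delta g_t^2\ge(\hat s_t-s_t)\hat s_t$ we get $(\hat s_t-s_t)^2\le\delta g_t^2(1-s_t/\hat s_t)$. Cauchy–Schwarz and Assumption 2 then give
$$\big(\mathbb E_t[(\hat s_t-s_t)|p_t|]\big)^2\le(\sigma_0^2+\sigma_1^2G_t^2)\,\mathbb E_t\Big[\delta p_t^2\Big(1-\frac{s_t}{\hat s_t}\Big)\Big]\le\delta\sigma_0^2\,\mathbb E_tp_t^2+\kappa G_t^2\,\mathbb E_t\Big[1-\frac{s_t}{\hat s_t}\Big],$$
where the last step uses $\sigma_1^2\delta p_t^2\le\kappa$ from Lemma 1. Apply $(x+y+z)^2\le4x^2+4y^2+2z^2$, divide by $s_t\ge\tau$, and sum:
$$\sum_{t,i}\mathbb E\frac{(\mathbb E_te_t)^2}{s_t}\le\Big(8\tau+\frac{2\delta\sigma_0^2}\tau\Big)U+2\kappa\sum_{t,i}\mathbb E\Big[\frac{G_t^2}{s_t}-\frac{G_t^2}{\hat s_t}\Big]. \tag{8}$$

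We shift the index in the negative part of the last sum. For $t\ge2$ we have $s_t\ge\beta_2\hat s_{t-1}$ and $G_{t-1}^2\ge G_t^2-2|G_t||G_t-G_{t-1}|$. By (1) and Young's inequality,
$$2\kappa\Big(\frac{G_t^2}{s_t}-\frac{G_{t-1}^2}{\hat s_{t-1}}\Big)\le\frac{2\kappa\delta G_t^2+4\kappa|G_t||G_t-G_{t-1}|}{s_t}\le\frac{G_t^2}{2s_t}+\frac{16\kappa^2(G_t-G_{t-1})^2}\tau.$$
Smoothness gives $\|\boldsymbol G_t-\boldsymbol G_{t-1}\|\le L\gamma\|\boldsymbol p_{t-1}\|$. The unpaired terms at $t=T$ are nonpositive. Those at $t=1$ total at most $2\kappa\|\boldsymbol G_1\|^2/\tau\le4\kappa L\Delta/\tau\le2\Delta/\gamma$. So the right side of (8) is at most
$$\frac R2+\frac{2\Delta}\gamma+\Big(8\tau+\frac{2\delta\sigma_0^2+16\kappa^2L^2\gamma^2}\tau\Big)U.$$
By (6), the last numerator is at most $8\tau^2$. $\blacksquare$

**Lemma 4.** *In coordinate $i$,*
$$\mathbb Es_{T+1}\le N_i+\tfrac12\delta\sigma_1^2R_i\qquad\text{and}\qquad\sum_{n=1}^T\mathbb Es_n\le TN_i+\sigma_1^2R_i.$$

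*Proof.* Fix $1\le n\le T+1$. For $0\le t<n$, let
$$Y_t=\beta_2^{n-t}\nu_t+(1-\beta_2^{n-t})\sigma_0^2+(2\kappa L\gamma)^2.$$
Then $s_n\le\sqrt{Y_{n-1}}$. Also $\sqrt{Y_0}\le N_i$, because $2\kappa L\gamma\le\sigma_1^2K$. For $1\le t<n$, Assumption 2 and (6) give
$$\mathbb E_tY_t\le Y_{t-1}+\beta_2^{n-t}\delta\sigma_1^2G_t^2,\qquad Y_{t-1}\ge\beta_2^{n-t}s_t^2.$$
Take expectations in the tangent inequality $\sqrt{Y_t}\le\sqrt{Y_{t-1}}+(Y_t-Y_{t-1})/(2\sqrt{Y_{t-1}})$ and sum over $t$. This yields
$$\mathbb Es_n\le N_i+\frac{\delta\sigma_1^2}2\sum_{t=1}^{n-1}\beta_2^{(n-t)/2}\,\mathbb E\frac{G_t^2}{s_t}.$$
The first claim follows by taking $n=T+1$. The second follows by summing over $n\le T$, since $\sum_{k\ge0}\beta_2^{k/2}\le2/\delta$. $\blacksquare$

### B.2 Proof of Theorem 1

Since $G_t$ and $s_t$ are predictable, $R=\sum_{t,i}\mathbb E[G_tg_t/s_t]$. Substitute $g_t=s_t(p_t-\rho p_{t-1})+e_t$, then use Lemma 2 and Young's inequality:
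$$R=\mathbb E\sum_t\langle\boldsymbol G_t,\boldsymbol p_t-\rho\boldsymbol p_{t-1}\rangle+\sum_{t,i}\mathbb E\frac{G_t\,\mathbb E_te_t}{s_t}\le\frac\Delta\gamma+\frac{L\gamma}2U+\frac R2+\frac12\sum_{t,i}\mathbb E\frac{(\mathbb E_te_t)^2}{s_t}.$$
Lemma 3 turns this into $R\le8\Delta/\gamma+(2L\gamma+32\tau)U$. Since $2L\gamma+32\tau\le(1-\rho)^2K$ and $\beta_2\nu_T\le s_{T+1}^2$, Lemma 1 gives
$$R\le\frac{8\Delta}\gamma+\frac K\delta\sum_i\mathbb E\ln\frac{s_{T+1,i}^2}{\beta_2^{T+1}\nu_{0,i}}=\frac Q2+\frac{2K}\delta\sum_i\mathbb E\ln\frac{s_{T+1,i}}{N_i}.$$
By $\ln x\le x-1$ and Lemma 4, the last term is at most $\sum_i\sigma_1^2KR_i/N_i\le R/2$. Hence $R\le Q$. Finally, Cauchy–Schwarz and Lemma 4 give
$$\Big(\sum_{t,i}\mathbb E|G_t|\Big)^2\le R\sum_{t,i}\mathbb Es_t\le Q\Big(T\sum_iN_i+\sigma_1^2Q\Big).\qquad\blacksquare$$

## C Proof of Theorem 2

The assumption on $T$ gives (1) and $\delta\le\frac12$. By (4), $K\le bD/\sqrt T$. Moreover,
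$$\gamma\ge a/\sqrt T,\qquad1-\beta_2^{T+1}\le(T+1)\delta\le2b,\qquad-(T+1)\ln\beta_2\le2(T+1)\delta\le4b.$$
Hence $N_i\le\bar N_i$ and $Q\le H\sqrt T$. Dividing (2) by $T$ gives the stated bound. The complexity follows because $\bar N_i$ and $H$ do not increase with $T$. $\blacksquare$

## D Comparison with the constants of [1]

This appendix is not used in the proofs of Theorems 1 and 2.

### D.1 Proof of Proposition 1

The AM–GM inequality gives
$$\frac{64\sigma_1^2L\eta}{(1-\rho)^3}\le\frac{16\sigma_0\sqrt\delta}{(1-\rho)^2}+\frac{64\sigma_1^4L^2\eta^2}{(1-\rho)^4\sigma_0\sqrt\delta}.$$
Together with (4) and $1-\rho\le1-\beta_1$, this shows that $K\le\delta C_1$.

Let $x=S+2\sigma_1^2K\ge\max_iN_i$. Comparing term by term gives $Q\le2F(x)$ and $F(x)\ge2dT\delta C_1\ge2dTK$. Therefore
$$W:=T\sum_iN_i+\sigma_1^2Q\le TS+3\sigma_1^2F(x).$$
If $\sigma_1>0$, then $\ln z\le z/e$ and $24<9e$ give
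$$\frac{12\sigma_1^2}{\sqrt{\beta_2}}\big(F(x)-F(9y)\big)=24y\ln\frac x{9y}\le x.$$
It follows that
$$M\ge2(T+1)S+12\sigma_1^2F(x)-x\ge2TS+11\sigma_1^2F(x),$$
and this also holds when $\sigma_1=0$. Thus $M\ge x$ and $M\ge2W$. Since $F$ is increasing, $QW\le MF(M)$. $\blacksquare$

### D.2 Why the printed constants need correction

**The constant $c_1$.** Lemma 8 of [1] contains three terms proportional to $\sigma_0\sqrt\delta$. Only the one carrying $\beta_1^2$ is kept when the terms are collected. The following example, of the type introduced in [16], shows that the others cannot be dropped.

Take $d=1$, $\beta_1=0$, $\beta_2=0.99$, $\nu_0=1$, $w_1=2$ and $\eta=T^{-1/2}$. Let $f(0)=0$ and $f'(w)=\min\{1,\max\{0,w\}\}$. Let $g_t=f'(w_t)Z_t$, where $(Z_t)_{t\in\mathbb Z}$ are i.i.d. and equal $2/\theta-1$ with probability $\theta$ and $-1$ otherwise. This oracle is unbiased with bounded variance, and the hypotheses of [1] hold with $\sigma_1=1$. For fixed $\theta$, the value $c_1=16\rho^2=0$ makes the bound (3) $\mathcal O(T^{3/4})$.

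Until the iterates leave $[1,\infty)$, they satisfy $w_{t+1}=w_t-\eta X_t$, where
$$X_t=Z_t\Big(\beta_2^t+\delta\sum_{k=0}^{t-1}\beta_2^kZ_{t-k}^2\Big)^{-1/2}.$$
The stationary ergodic sequence $X_t^*=Z_t(\delta\sum_{k\ge0}\beta_2^kZ_{t-k}^2)^{-1/2}$ satisfies $X_t-X_t^*\to0$ and $|X_t^*|\le\delta^{-1/2}$.

With probability at least $1-n\theta$, we have $Z_0=\dots=Z_{1-n}=-1$, and then $-1\le X_0^*\le-(1+4\beta_2^n/\theta^2)^{-1/2}$. Taking $n=\lceil\theta^{-1/2}\rceil$ shows that $\mathbb EX_0^*\to-1$ as $\theta\to0$. Fix $\theta$ with $\mathbb EX_0^*<0$.

By the ergodic theorem, $\sup_n\sum_{t=1}^nX_t$ is almost surely finite, and it does not depend on $\eta$. With probability tending to one as $T\to\infty$, the iterates therefore never leave $[1,\infty)$. Hence $\mathbb E\sum_{t\le T}|f'(w_t)|=(1-o(1))T$, which contradicts the printed bound.

**The constant $c_2$.** Take $d=T=\nu_0=\sigma_1=1$, $\beta_1=\Delta=0$ and $\sigma_0=\delta$, and choose $\eta$ so that $C_1=1/e$. With $c_2=1$, letting $\delta\to0$ gives $M\to4-24/e<0$, so (3) is undefined.
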